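# THE SPACES IN WHICH FENCHEL'S DUALITY THEOREM IS TRUE

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** Let $E$ be a real Hausdorff locally convex space. Its dual $E^*$ will always carry the weak\* topology, so that $E$ is in turn the dual of $E^*$. Take a proper convex function $f$ and a proper concave function $g$ on $E$, with effective domains $C$ and $D$ and conjugates

$$f^*(u)=\sup_x\{(x,u)-f(x)\},\qquad g^*(u)=\inf_x\{(x,u)-g(x)\}.$$

Fenchel [8] proved that

$$\inf\{f(x)-g(x)\}=\max\{g^*(u)-f^*(u)\} \tag{A}$$

when $E=R^n$ and the relative interiors of $C$ and $D$ meet. Rockafellar [16, Theorem 1] obtained (A) in every $E$ by assuming instead that $f$ or $g$ is continuous at a point of $C\cap D$. He noted that the original hypothesis does not suffice in general. We ask in which spaces it does suffice.

The hypothesis has several readings in infinite dimensions. Write $\operatorname{ri}C$ for the interior of $C$ relative to its closed affine hull. A point $x\in C$ belongs to the *intrinsic core* $\operatorname{icr}C$ if the cone generated by $C-x$ is a subspace. It belongs to the *quasi-relative interior* $\operatorname{qri}C$ if the closure of this cone is a subspace. Call $f$ and $g$ *closed* if $f$ and $-g$ are lower semi-continuous. We consider four hypotheses:

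- (H1) At some point of $C\cap D$, each of $f$, $g$ is continuous relative to the closed affine hull of its domain.
- (H2) $f$ and $g$ are closed, and $\operatorname{ri}C$ meets $\operatorname{ri}D$.
- (H3) $f$ and $g$ are closed, and $\operatorname{icr}C$ meets $\operatorname{icr}D$.
- (H4) $f$ and $g$ are closed, and $\operatorname{qri}C$ meets $\operatorname{qri}D$.

For closed functions on $R^n$ they coincide. A hypothesis *suffices in* $E$ if it implies (A) for all $f$ and $g$ on $E$. We call $E$ a *Fenchel space* if (H2) suffices in it. The relevant properties of $E$ are these:

- (a) The sum of two closed subspaces is closed. ($E$ is then called *modular*.)
- (b) If $M$ is a closed subspace and $K,L\subset M^*$ are closed convex sets, with $K$ bounded and $L$ either bounded or a subspace, then $K+L$ is closed.
- (c) Every closed convex set with non-empty intrinsic core has a closed affine hull.

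THEOREM 1. *For every $E$:*

(i) (H1) *suffices if and only if* (a) *holds;*

(ii) (H2) *suffices if and only if* (a) *and* (b) *hold;*

(iii) (H3) *suffices if and only if* (a), (b) *and* (c) *hold;*

(iv) (H4) *suffices if and only if $E$ is finite-dimensional.*

These conditions restrict $E$ severely. Say that $E$ is of *sum type* if all its subspaces of countable dimension are closed. By the Hahn–Banach theorem, this means that every linear functional on such a subspace extends to an element of $E^*$. Say that $E$ is of *product type* if $E^*$ is of sum type. This means that every countable system of equations $(x,u_n)=t_n$, with the $u_n$ linearly independent, has a solution. The models are the direct sums of lines $R^{(I)}$ and the products of lines $R^I$.

THEOREM 2. *An infinite-dimensional modular space, and in particular an infinite-dimensional Fenchel space, is of exactly one of the two types.*

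In §4 we deduce complete lists for three classes of spaces. Among complete bornological spaces, for example, the Fenchel spaces are just $R^I$ and $R^{(I)}$. We do not obtain a list in general, and §6 shows that no short one exists: with $\mathfrak c$ the cardinal of the continuum, there are $2^{\mathfrak c^+}$ non-isomorphic complete reflexive spaces in which even (H3) suffices. In §7 we construct a modular space that is not a Fenchel space. We also show that the existence of certain Fenchel spaces of dimension $\aleph_1$ is independent of the usual axioms of set theory.

Most work since [16] has looked for better conditions on the functions. Attouch and Brezis [1] proved (A) for closed functions on a Banach space when $C-D$ generates a closed subspace. Quasi-relative interiors are due to Borwein and Lewis [2]. For comparisons and later developments see [3, 4, 9, 17].

Modularity was introduced in this setting by Mackey [13], to whom Lemma 1 is due. Martineau [14] showed that $R^N$, with $N$ the natural numbers, is the only infinite-dimensional modular Fréchet space. Hamhalter [10] related modularity to the topology of the space, and Keller [12] proved that an infinite-dimensional Hermitian space is never modular. Ornstein [15] studied modular dual pairs, including those whose functionals have supports of limited cardinality. These linear results are the nearest to Theorem 2 and Corollary 2. We cite [14] and [15] from memory, and some of our purely linear steps, Lemma 4 in particular, may be contained in this literature. Theorem 4 shows that the convex problem does not reduce to the linear one.

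**2. Proof of Theorem 1 (i)–(iii).** Put $\alpha=\inf(f-g)$. When $\alpha=-\infty$, (A) is trivial. When $\alpha$ is finite, (A) says that there are $u\in E^*$ and $\beta\in R$ with

$$f(x)\ge (x,u)-\beta\ge g(x)+\alpha\quad\text{for all }x. \tag{2.1}$$

We write $\delta_M$ for the indicator function of a set $M$.

LEMMA 1. *The following are equivalent: $E$ is modular; $E^*$ is modular; whenever continuous linear functionals on closed subspaces $M$ and $N$ agree on $M\cap N$, they have a common extension in $E^*$.*

*Proof.* The closure of $M^\perp+N^\perp$ is $(M\cap N)^\perp$. Suppose that $E^*$ is modular and that $u,v\in E^*$ agree on $M\cap N$. Then $u-v=m+n$ with $m\in M^\perp$ and $n\in N^\perp$. The functional $u-m=v+n$ agrees with $u$ on $M$ and with $v$ on $N$.

Next assume the extension property, and let $x\notin M+N$. Consider the functional that vanishes on $M+N$ and equals $1$ at $x$. It is continuous on each of the closed subspaces $M$ and $N+Rx$, so it extends to an element of $E^*$. Hence $M+N$ is closed. We have shown that modularity of $E^*$ implies that of $E$, and the converse follows by symmetry. ∎

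Modularity evidently passes to closed subspaces and to quotients by them.

*Necessity of* (a). Let $M,N$ be closed subspaces and $w\in(M\cap N)^\perp$. The functions $f=w+\delta_M$ and $g=-\delta_N$ satisfy all four hypotheses, and $\alpha=0$. The function $g^*-f^*$ is identically $-\infty$ unless $w\in M^\perp+N^\perp$. Thus (A) forces $M^\perp+N^\perp$ to be closed, and Lemma 1 applies.

*Necessity of* (b). Let $z$ be in the closure of $K+L$. Let $f$ and $-g$ be the support functions of $K$ and $L-z$ on $M$, extended by $+\infty$. Their domains are closed subspaces, so (H2) holds. The function $f-g$ is the support function of $K+L-z$, so $\alpha=0$. By (A) there is $u$ with $u|_M\in K$ and $-u|_M\in L-z$. Hence $z\in K+L$.

*Necessity of* (c). Let $C$ be closed and convex, and suppose that it generates, as a cone, a subspace $V$ that is not closed. Take $x_0\in\overline V\setminus V$. Put $f=\delta_C$, and let $g(tx_0)=t$, with $g=-\infty$ off the line $Rx_0$. Then (H3) holds and $\alpha=0$. A functional satisfying (2.1) would vanish on $V$ and equal $1$ at $x_0$, which is impossible.

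For sufficiency we need two lemmas. In both, $M$ is a closed subspace of a space satisfying (b).

LEMMA 2. *A decreasing sequence of non-empty bounded closed convex sets $J_n\subset M^*$ has a common point.*

*Proof.* We may assume $M\ne0$. Fix $e\in M$ and $w\in M^*$ with $(e,w)=1$, and put $H=\{u\mid(e,u)=0\}$. Choose $u_n\in J_n$. After passing to a subsequence, $(e,u_n)\to t$. Write $u_n=y_n+(e,u_n)w$ with $y_n\in H$, and let $K$ be the closed convex hull of the points $y_n+w/n$.

The set $K+H$ is closed by (b) and contains every $w/n$. It therefore contains $0$, so there is $y\in K\cap H$. In convex combinations converging to $y$, the weight of each fixed index tends to zero, as we see by evaluating at $e$. Since $K$ is bounded, $y$ lies in the closed convex hull of $\{y_n+w/n\mid n\ge m\}$ for every $m$. Consequently

$$y+tw\in J_m+[-\epsilon_m,\epsilon_m]w,\qquad \epsilon_m\to0 .$$

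The sets $J_m$ are closed and decreasing, so $y+tw$ belongs to all of them. ∎

LEMMA 3. *Let $f$ and $h$ be closed proper convex functions on $M$ with $f+h\ge0$. Suppose that $\operatorname{dom}f$ is absorbing. Suppose also that either $\operatorname{dom}h$ is absorbing, or $h$ is a continuous linear function on a closed subspace and $+\infty$ elsewhere. Then $f^*(u)+h^*(-u)\le0$ for some $u\in M^*$.*

*Proof.* By biconjugation, $f+h$ is the conjugate of the infimal convolution of $f^*$ and $h^*$. Hence $(0,0)$ is in the closure of $\operatorname{epi}f^*+\operatorname{epi}h^*$. Take nets $(u_i,r_i)$ and $(v_i,s_i)$ in these epigraphs whose sum tends to $(0,0)$. Since $r_i\ge-f(0)$ and $s_i\ge-h(0)$, we may assume that $r_i\to r$ and $s_i\to-r$. Put

$$K_n=\{f^*\le r+1/n\},\qquad L_n=\{h^*\le-r+1/n\}.$$

The set $K_n$ is bounded because $\operatorname{dom}f$ is absorbing. The set $L_n$ is bounded or is a translate of a subspace. So $K_n+L_n$ is closed, and it contains $0$. Now apply Lemma 2 to $J_n=K_n\cap(-L_n)$. ∎

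*Sufficiency.* Assume (a) and (b). Let $f$ and $g$ be closed, and assume only that

$$\text{for some }x_0\in C\cap D,\text{ the cones generated by }C-x_0\text{ and }D-x_0\text{ are closed subspaces.} \tag{2.2}$$

This follows from (H2). Normalize so that $x_0=0$ and $\alpha=0$, and call the two subspaces $M$ and $N$.

Lemma 3, applied on $M\cap N$, gives a continuous linear functional $v$ and a number $\beta$ with $f\ge v-\beta\ge g$ there. Apply it again on $M$, to $f+\beta$ and $h=-v+\delta_{M\cap N}$. This extends $v$ to $v_1\in M^*$ with $f\ge v_1-\beta$ on $M$. In the same way $v$ extends to $v_2\in N^*$ with $g\le v_2-\beta$ on $N$. By Lemma 1, $v_1$ and $v_2$ have a common extension $u\in E^*$, and it satisfies (2.1). This proves (ii).

Under (H1) the same three steps can be made with Rockafellar's theorem in place of Lemma 3, and (b) is not needed. This proves (i).

Finally, assume (H3), with the common point at $0$. The closed set $\{f\le f(0)+1\}$ generates the same cone as $C$, and similarly for $g$. So (c) implies (2.2), which proves (iii). ∎

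In particular, being a Fenchel space depends only on the dual pair $(E,E^*)$.

**3. Proof of Theorem 2.** Let $E$ be modular, and let $(e_n,u_n)_{n\ge0}$ be a biorthogonal sequence in $E\times E^*$. Let $X$ be the closed span of the $e_n$ and $U$ that of the $u_n$. Define the sequence spaces

$$\Lambda=\{((x,u_n))_n\mid x\in X\},\qquad \Lambda^*=\{((e_n,u))_n\mid u\in U\}.$$

We identify $\Lambda$ with $X/(X\cap U^\perp)$. Since $(X\cap U^\perp)^\perp=X^\perp+U$ by Lemma 1, its dual is $\Lambda^*$. Both spaces are modular, and the finitely supported sequences are dense in both. The pairing is the usual one when either argument is finitely supported.

LEMMA 4. *One of $\Lambda$, $\Lambda^*$ is $R^N$, and the other is $R^{(N)}$.*

*Proof.* For $A\subset N$, let $\Lambda_A$ be the closed span in $\Lambda$ of $\{e_n\mid n\in A\}$. Its elements vanish off $A$. The sum $\Lambda_A+\Lambda_{N\setminus A}$ is closed and dense, so it is all of $\Lambda$. Thus $1_Ax\in\Lambda_A$ for every $x\in\Lambda$.

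Let $\sigma:A\to B$ be a bijection between disjoint sets, and let $t_n$ be arbitrary scalars. Let $G$ be the closed span of the vectors $e_n+t_ne_{\sigma n}$, $n\in A$. The subspace $G+\Lambda_B$ is closed, so it contains $\Lambda_A$. Hence:

$$\text{each }x\in\Lambda_A\text{ agrees on }A\text{ with some }y\in G,\text{ and then }y_{\sigma n}=t_nx_n\text{ for }n\in A. \tag{3.1}$$

Suppose that $\Lambda$ contains a sequence with infinite support. Split $N$ into two parts, each meeting that support in an infinite set. By (3.1), $\Lambda$ contains every sequence supported in either part. Therefore $\Lambda$ is $R^{(N)}$ or $R^N$, and the same holds for $\Lambda^*$.

They cannot both be $R^{(N)}$. In that case the spans of $\{e_{2n}-e_{2n+1}\}$ and of $\{e_{2n+1}-e_{2n+2}\}$ would be closed, while their sum would be the dense hyperplane $\{\sum x_n=0\}$.

Suppose that both are $R^N$, and put $\mu(A)=(1_A,1_A)$. We have $(1_A,1_B)=0$ for disjoint $A$ and $B$, because $1_A\in\Lambda_A$. So $\mu$ is finitely additive, and it equals $1$ on singletons. For disjoint infinite $A$ and $B$, apply (3.1) with all $t_n=1$. Then $1_A+1_B\in G$, while the functional $1_A-1_B$ annihilates $G$. Hence $\mu(A)=\mu(B)$. The same equality holds after a point is removed from $A$, which is a contradiction. ∎

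Call the biorthogonal sequence *long* if $\Lambda=R^N$, and *short* if $\Lambda^*=R^N$. If $E$ were of both types, every biorthogonal sequence would have $\Lambda=\Lambda^*=R^{(N)}$. By Lemma 4, then, an infinite-dimensional $E$ has at most one type.

Suppose that $E$ is not of sum type. Take a subspace $V$ of countable dimension and a point $x\in\overline V\setminus V$. Choose a subspace $W\subset E^*$ of countable dimension that separates the points of $V+Rx$, and on which restriction to $V+Rx$ is injective. Since $V$ is dense in $V+Rx$, the spaces $V$ and $W$ are in duality. Two spaces of countable dimension in duality have dual bases [13]; call these $(e_n)$ and $(u_n)$. If only finitely many $(x,u_n)$ were non-zero, $x$ would equal $\sum(x,u_n)e_n\in V$. So the sequence is long. By symmetry, a short sequence exists if $E$ is not of product type.

It remains to show that a long sequence and a short one cannot coexist. Suppose that they do. We construct a new biorthogonal sequence $(a_j,w_j)$, drawing on the long sequence for even $j$ and on the short one for odd $j$.

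At stage $j$, take a block of $2j+1$ unused indices from the appropriate sequence. The corresponding vectors and functionals span two spaces of dimension $2j+1$ in duality. Orthogonality to the earlier $w_i$ and $a_i$ leaves subspaces of dimension at least $j+1$ in each. These cannot be orthogonal to one another, so we can choose $a_j$ and $w_j$ in them with $(a_j,w_j)=1$.

Let $X$, $U$, $\Lambda$ belong to the long sequence. The weak topology of $\Lambda=R^N$ is the product topology, and the $a_{2k}$ have disjoint supports. So $\sum_k a_{2k}$ converges weakly in $\Lambda$. If $Y$ is the closed span of the $a_{2k}$ in $E$, then $Y+(X\cap U^\perp)$ is closed, and therefore the image of $Y$ in $\Lambda$ is closed. Hence there is $x\in Y$ with $(x,w_{2k})=1$ for all $k$. This makes the new sequence long. The symmetric argument with odd indices makes it short, contradicting Lemma 4. ∎

**4. Special cases.** In a space of sum type, bounded sets are finite-dimensional, because every linearly independent sequence admits a continuous functional unbounded on it. Dually, in a space of product type the bounded subsets of $E^*$ are finite-dimensional, so $E$ has its weak topology. A Hamel basis of $E^*$ then embeds $E$ as a dense subspace of some $R^I$, and $E$ projects onto every countable subproduct.

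COROLLARY 1. *An infinite-dimensional space of product type is a Fenchel space if and only if it is modular. It never satisfies* (c).

*Proof.* Let $E$ be modular, and let $M$ be a closed subspace. For every $W\subset E^*$ of countable dimension, $W+M^\perp$ is closed. So $M^*=E^*/M^\perp$ is of sum type. Its closed bounded sets are therefore compact, and (b) follows.

For the last assertion, take linearly independent $u_n\in E^*$ and put $C=\{x\mid|(x,u_n)|\le1\text{ for all }n\}$. The span of $C$ is proper, because $((x,u_n))_n$ can be any sequence. A functional vanishing on $C$ lies in the closed span of the $u_n$. It is thus a finite combination of them, and hence is zero. So the span of $C$ is dense. ∎

*Proof of Theorem 1* (iv). In finite dimensions this is Fenchel's theorem. Suppose that (H4) suffices in an infinite-dimensional $E$. Then (H3) suffices, so $E$ is of sum type by Theorem 2 and Corollary 1. Identify a subspace $V$ of countably infinite dimension with the polynomials $p(t)$ that vanish at $0$. It is closed, and all linear functionals on it are continuous. Put

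$$f(p)=\sup_{n\ge1}\{p(n)-1/n\}\quad\text{on }V,$$

with $f=+\infty$ elsewhere, and let $g=-\delta_{\{0\}}$. The domain of $f$ consists of $0$ and the polynomials with negative leading coefficient. This cone is dense in $V$, so (H4) holds. But $f(0)=0$ and $f(-\epsilon t)\le-2\sqrt\epsilon$. Hence $f$ has no subgradient at $0$, and (A) fails. ∎

Recall that $E$ is *webbed* [5] if there are sets $A(n_1,\dots,n_k)$ with the following properties. The sets $A(n)$ cover $E$, and each $A(n_1,\dots,n_k)$ is the union of the sets $A(n_1,\dots,n_k,n)$. For each infinite sequence $(n_k)$ there are $\rho_k>0$ such that $\sum\rho_kx_k$ converges whenever $x_k\in A(n_1,\dots,n_k)$. Fréchet spaces, LF-spaces and their strong duals are webbed.

COROLLARY 2. *Let $E$ be infinite-dimensional.*

1. *If $E$ is metrizable, it is a Fenchel space if and only if $E\cong R^N$.*
2. *If $E$ is complete and bornological, it is a Fenchel space if and only if $E\cong R^I$ or $E\cong R^{(I)}$ for some $I$.*
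3. *If $E$ is webbed, it is a Fenchel space if and only if either $E\cong R^N$, or $E$ has countable dimension and all its linear functionals are continuous.*

*The same lists give the spaces in these classes in which* (H1) *suffices. For* (H3)*, delete the products.*

*Proof.* Suppose that all linear functionals on a space are continuous. Then all subspaces are closed, and closed bounded subsets of each $M^*$ are compact. So (a), (b) and (c) hold. Products of lines are covered by Lemma 1 and Corollary 1. For the converses, we assume only that $E$ is modular and apply Theorem 2.

(1) The space has an infinite-dimensional bounded set, so it is of product type. Its dual is a countable union of bounded sets and thus has countable dimension. Hence $E\cong R^N$.

(2) In sum type, every seminorm is bounded on bounded sets and is therefore continuous. In product type, $E$ is a complete dense subspace of $R^I$.

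(3) Suppose that $E$ is of sum type and has uncountable dimension. Choose $(n_k)$ so that each $A(n_1,\dots,n_k)$ spans a space of uncountable dimension, and pick linearly independent $x_k$ from these sets. Then $\{\rho_kx_k\}$ is bounded and infinite-dimensional, which is impossible.

Suppose instead that $E$ is of product type. It is a Baire space, since the usual nested-box argument involves only countably many coordinates. Choose $(n_k)$ so that no $A(n_1,\dots,n_k)$ is meagre. Each of these sets is somewhere dense in the weak topology, so the functionals bounded on it form a finite-dimensional space. If $E^*$ had uncountable dimension, some $u$ would be unbounded on all of them. We could then choose $x_k$ with $|(\rho_kx_k,u)|\ge1$, contrary to convergence. So $E^*$ has countable dimension, and $E\cong R^N$. ∎

**5. Application to sums of convex functions.** The sum rule in [16, Theorem 3 and Remark 1] has the same range of validity as the duality theorem.

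COROLLARY 3. *$E$ is a Fenchel space if and only if*

$$\partial(f_1+\dots+f_m)=\partial f_1+\dots+\partial f_m \tag{B}$$

*for all finite families of closed proper convex functions whose sets $\operatorname{ri}\operatorname{dom}f_i$ have a common point.*

*Proof.* Let $E$ be a Fenchel space, and let $u\in\partial(f_1+f_2)(x)$. Apply (A) to $f=f_1$ and $g=u-f_2$, whose difference is minimized at $x$. The functional $v$ in (2.1) satisfies $v\in\partial f_1(x)$ and $u-v\in\partial f_2(x)$. The other inclusion in (B) is immediate. This argument needs only (2.2), and the cone generated by an intersection of convex sets through $0$ is the intersection of their cones. So induction gives (B) for every $m$.

Conversely, in the examples of §2 that proved the necessity of (a) and (b), $f-g$ is minimized at $0$. For those functions (B) implies (A). ∎

**6. Complete reflexive Fenchel spaces.** Reflexivity cannot replace the bornological hypothesis in Corollary 2.

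THEOREM 3. *There are $2^{\mathfrak c^+}$ pairwise non-isomorphic complete reflexive spaces in which* (H3) *suffices, none of them a product or a direct sum of lines. Their duals are also Fenchel spaces. There is also a complete space in which* (H3) *suffices and which is not barrelled for any topology with the same dual.*

Topologies assembled, as below, from finest topologies on subproducts appear in the work of Eberhardt and Roelcke [6]. The invariant that distinguishes the spaces is modelled on the $\Gamma$-invariant of almost free groups [7]. For the set theory see [11].

*Proof.* Let $\lambda=\mathfrak c^+$, and let $S$ be a set of ordinals below $\lambda$, all of cofinality $\omega$. Let $E_S$ consist of the functions $x:\lambda\to R$ with countable support such that the supremum of every strictly increasing sequence in the support belongs to $S$. This is a vector space.

For $\xi<\lambda$, let $P_\xi$ be multiplication by the characteristic function of $[0,\xi)$, and put $E_\xi=P_\xi E_S$. Each $E_\xi$ has cardinality at most $\mathfrak c$. Give $E_S$ the topology defined by all seminorms $p\circ P_\xi$, where $p$ is any seminorm on $E_\xi$. Then $E_\xi$ carries its finest locally convex topology. Every continuous seminorm, and so every continuous functional, factors through some $P_\xi$.

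Every countable set lies in some $E_\xi$, so $E_S$ is of sum type. A functional equal to $1$ on every unit vector is discontinuous. Thus $E_S$ is neither a product nor a direct sum of lines.

We shall use the following fact repeatedly. For any $\phi:\lambda\to\lambda$, the limit ordinals $\eta$ with $\phi(\xi)<\eta$ for all $\xi<\eta$ form a closed unbounded set. We call them the *closure points* of $\phi$.

*Completeness.* Each $E_\xi$ is complete. A Cauchy net therefore determines a function $z$ all of whose truncations belong to $E_S$. If its support were uncountable, some truncation would already have uncountable support, since $\lambda>\omega_1$. So the support is countable and bounded, and $z\in E_S$ is the limit.

*Duality.* Let $f$ and $g$ satisfy (H3), with common point $0$ and with $\alpha$ finite. The function $f$ is the supremum of its continuous affine minorants. Since $E_\xi$ has at most $\mathfrak c$ points, there is $\phi(\xi)<\lambda$ such that on $E_\xi$ the minorants factoring through $P_{\phi(\xi)}$ already have supremum $f$. Choose $\phi$ to serve for $-g$ as well, and let $\eta$ be a closure point of cofinality $\omega_1$.

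Supports are countable, so $E_\eta=\bigcup_{\xi<\eta}E_\xi$. Hence $f(P_\eta x)$ is the supremum of $a(P_\eta x)=a(x)$ over affine minorants $a$ that factor through $P_\eta$. This and the same argument for $g$ give

$$f(P_\eta x)\le f(x),\qquad g(P_\eta x)\ge g(x)\quad\text{for all }x. \tag{6.1}$$

The restrictions of $f$ and $g$ to $E_\eta$ satisfy (H3), and all functionals on $E_\eta$ are continuous. By Theorem 1 there are $u$ and $\beta$ satisfying (2.1) on $E_\eta$. By (6.1), $u\circ P_\eta$ and $\beta$ satisfy (2.1) everywhere. So (H3) suffices in $E_S$. Its dual is modular and of product type, and is a Fenchel space by Corollary 1.

*Reflexivity for stationary $S$.* Let $Y\subset E_S^*$ be bounded. We claim that all members of $Y$ factor through a single $P_\xi$. Otherwise, for each $\xi$ there are $u_\xi\in Y$ and $x_\xi\in\ker P_\xi$ with $(x_\xi,u_\xi)\ne0$. Choose $\phi(\xi)>\xi$ so that $u_\xi$ factors through $P_{\phi(\xi)}$ and $x_\xi\in E_{\phi(\xi)}$.

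Take a closure point $\eta\in S$, and ordinals $\xi_n\uparrow\eta$ with $\phi(\xi_n)\le\xi_{n+1}$. For any scalars $t_n$, the function $x=\sum t_nx_{\xi_n}$ belongs to $E_S$, and

$$(x,u_{\xi_n})=\sum_{m\le n}t_m(x_{\xi_m},u_{\xi_n}).$$

Choosing the $t_n$ successively makes these numbers unbounded. This contradiction proves the claim.

It follows that $Y$ is equicontinuous, so $E_S$ is barrelled. Its bounded sets are finite-dimensional, so it is a Montel space, and in particular reflexive.

*Non-isomorphism.* For a limit ordinal $\eta$, put $E_{<\eta}=\bigcup_{\xi<\eta}E_\xi$. Directly from the definition,

$$E_S=E_{<\eta}+\ker P_\eta\quad\text{if and only if}\quad\eta\notin S. \tag{6.2}$$

Let $T:E_S\to E_{S'}$ be an isomorphism, and use primes for the second space. For each $\xi$ there is $\phi(\xi)$ with

$$TE_\xi\subset E'_{\phi(\xi)},\qquad T(\ker P_{\phi(\xi)})\subset\ker P'_\xi .$$

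The first inclusion holds for reasons of cardinality. The second follows from the continuity of $x\mapsto\|P'_\xi Tx\|$, for any norm on $E'_\xi$. Choose $\phi$ to serve also for $T^{-1}$. At every closure point $\eta$, the map $T$ carries $E_{<\eta}$ onto $E'_{<\eta}$ and $\ker P_\eta$ onto $\ker P'_\eta$. By (6.2), $S$ and $S'$ agree on a closed unbounded set.

The ordinals of cofinality $\omega$ below $\lambda$ can be split into $\lambda$ disjoint stationary sets. The non-empty unions of these sets give $2^\lambda$ non-isomorphic spaces.

*The last assertion.* Take $S=\varnothing$, so that supports are finite; this is a dual pair of Ornstein's kind. The norm $\sum_\xi|x(\xi)|$ is weakly lower semi-continuous, and it dominates the discontinuous functional $\sum_\xi x(\xi)$. So no topology with the same dual is barrelled. ∎

*Remark.* The reduction (6.1) also works when one domain contains an interior point of the other. Thus the conclusion of [16, Corollary 1] holds in $E_\varnothing$, although that space is not barrelled.

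**7. Linear duality does not imply convex duality.** We begin with an observation. Suppose that $u_n\in E^*$ converge pointwise to a linear functional $u$. Then

$$f(x)=\sup_n\{(x,u_n)-1/n\}$$

is finite, closed and convex, with $f(0)=0$ and $f(tx)/t\to u(x)$ as $t\downarrow0$. Its only possible subgradient at $0$ is $u$. Applying (A) with $g=-\delta_{\{0\}}$, we find that

$$\text{in a Fenchel space, pointwise limits of sequences in }E^*\text{ are continuous.} \tag{7.1}$$

THEOREM 4. *There are two modular spaces of sum type and dimension $\mathfrak c$, with separable duals, in which every closed subspace has countable dimension or finite codimension. The first is not a Fenchel space. The second is a reflexive Fenchel space.*

*Proof.* Let $E$ have a basis $(e_i)_{i\in I}$ with $|I|=\mathfrak c$. Let $F$ have a basis $(v_j)_{j\in J}$, where $J$ indexes all pairs $(A_j,t_j)$ with $A_j\subset I$ countable and $t_j\in R^{A_j}$. Add to $J$ further indices $0,1,2,\dots$, for which $A_j$ is empty. Choose distinct elements $b_{ij}$ of a transcendence basis of $R$ over the rationals. Define a pairing by

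$$(e_i,v_j)=t_j(i)\quad\text{if }i\in A_j,\qquad (e_i,v_j)=q_{ij}b_{ij}\quad\text{otherwise},$$

where the non-zero rationals $q_{ij}$ will be chosen later. Whatever the choice, $F$ induces every functional on every subspace of $E$ of countable dimension.

Let $w_1,w_2,\dots$ be linearly independent in $F$. They involve a countable set $J_0$ of indices, and their coefficients generate a countable field $k$. Remove from $I$ the sets $A_j$ with $j\in J_0$, and countably many further indices. For the remaining $i$, the numbers $(e_i,v_j)$, $j\in J_0$, are jointly algebraically independent over $k$.

For distinct remaining indices $i_1,\dots,i_s$, the determinant of $((e_{i_a},w_b))_{a,b\le s}$ is a non-zero polynomial over $k$ in these numbers. Hence it does not vanish. It follows that the pairing is non-degenerate, and that the common kernel of the $w_n$ has countable dimension.

Give $E$ the weak topology of this pairing. It is of sum type. Every closed subspace has countable dimension or finite codimension, so $E$ is modular. Countably many functionals separate its points, so the dual is separable.

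*First space.* Choose the $q_{in}$ so that $(e_i,v_n)\to(e_i,v_0)$ for each $i$. Then replace $F$ by the span of all the $v_j$ except $v_0$. The preceding conclusions are unaffected, but (7.1) fails.

*Second space.* There are $\mathfrak c$ linearly independent sequences $w=(w_n)$ in $F$. By transfinite recursion, assign to them distinct indices $i(w)$, with $i(w)\notin A_j$ for every $j$ occurring in $w$. Infinitely many terms of $w$ involve a basis vector that occurs in no earlier term. We can therefore choose the $q_{i(w)j}$ successively so that $(e_{i(w)},w_n)$ is unbounded.

Bounded sets in both $E$ and $F$ are now finite-dimensional, so $E$ is a Montel space. For a closed subspace $M$, the dual $M^*$ is either a countable product of lines or isomorphic to a subspace of $F$. In both cases its closed bounded sets are compact. Thus (b) holds, and $E$ is a Fenchel space. ∎

COROLLARY 4. *If ZFC is consistent, the following statement is independent of it: on every Fenchel space of dimension $\aleph_1$ with separable dual, all linear functionals are continuous.*

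*Proof.* Under the continuum hypothesis the second space of Theorem 4 is a counterexample, since it has subspaces that are not closed.

Now assume Martin's axiom and $\mathfrak c>\aleph_1$. A countable dense subset of $E^*$ is dense in the algebraic dual $R^{\aleph_1}$, where every point has a neighborhood base of size $\aleph_1$. Under these assumptions, any $\aleph_1$ subsets of $N$ whose finite intersections are infinite have an infinite pseudo-intersection [11]. Every linear functional is therefore the pointwise limit of a sequence in $E^*$, and (7.1) makes it continuous. ∎
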